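# Entropic matroids and their stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $m$ random variables on an alphabet of fixed size $q$ whose joint entropies, in base $q$, are all within $\varepsilon$ of integers. We ask how small $\varepsilon$ must be, as a function of $m$, to force their distribution to lie within a small fixed total variation distance of one that represents a matroid exactly. The threshold is $\Theta(\log m/m)$ when $q=2,3$, and the nearby distribution is then uniform on an affine subspace. It is $O(m^{-2})$ when $q$ is composite, and it is $2^{-\Theta(m)}$ when $8$ divides $q$. An application to testing MDS codes is also given.

## 1. Introduction

If all joint entropies of a family of $q$-ary random variables are integers, then they form the rank function of a matroid. Abbe and Spirkl [2] study these *entropic matroids*, motivated in part by polar codes. Polarization produces entropies that are only close to integers, and a continuity argument bridges the gap. Such an argument treats the number of variables as a constant. We ask what happens when this number grows: how accurately must the entropies match a matroid before the distribution itself is close to a representation of one? We begin with some definitions.

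### 1.1. Definitions

For matroid terminology, see Oxley [15]. The alphabet size $q\ge2$ is fixed. Entropies are in base $q$, and $\log$ is the natural logarithm. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\lesssim$, depend only on $q$ unless stated otherwise.

For $B\subseteq[n]$, a *$B$-subcube* of $[q]^n$ is obtained by fixing the coordinates outside $B$. An $\{i\}$-subcube is a *line* in direction $i$. A line is *good* for $f:[q]^n\to[q]$ if $f$ is a bijection on it, and *bad* otherwise. The *defect* of $f$ is the maximum, over all directions, of the fraction of lines in that direction that are bad.

A function of defect zero is a *Latin hypercube*, or simply *Latin*. The distance between two functions is the fraction of points at which they differ, and $d(f)$ is the distance from $f$ to the nearest Latin hypercube. An affine function over $\mathbb F_q$ is Latin exactly when all its slopes are nonzero.

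### 1.2. Nearly Integral Distributions

**Definition 1.** A distribution $\mu$ on $[q]^m$ is *$\varepsilon$-integral* if, for $X\sim\mu$ and every $S\subseteq[m]$, the entropy $H(X_S)$ is within $\varepsilon$ of an integer. It is *integral* if it is $0$-integral. We write $\Delta(\mu)$ for the total variation distance from $\mu$ to the nearest integral distribution on $[q]^m$.

Suppose that $\varepsilon<1/4$, and let $r(S)$ be the integer nearest to $H(X_S)$. Each rank axiom holds for entropy and has at most four terms, so it survives rounding. Thus $r$ is the rank function of a matroid $M(\mu)$.

If $\mu$ is integral and $I$ is a basis of $S$, then $X_I$ is uniform and determines $X_S$. Hence $X_S$ is uniform on $q^{r(S)}$ values, that is, $\mu$ is uniform on an *almost affine code* [18].

For $0<\delta<1$, the *threshold* $\varepsilon_q(m,\delta)$ is the supremum of those $\varepsilon$ for which every $\varepsilon$-integral distribution $\mu$ on $[q]^m$ has $\Delta(\mu)\le\delta$.

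### 1.3. Results

Our first result concerns binary and ternary variables.

**Theorem 2.** *Let $q\in\{2,3\}$. There is a constant $C$ with the following property. Let $0<\varepsilon<1/4$, let $\mu$ be an $\varepsilon$-integral distribution on $\mathbb F_q^m$, and suppose that $\theta=\varepsilon m/\log(1/\varepsilon)$ is at most $1/C$. Then there is an affine subspace $A\subseteq\mathbb F_q^m$, whose uniform distribution represents $M(\mu)$, such that*
$$\mu(A)\ge1-C\theta .$$
*Moreover, $\Delta(\mu)\le C\theta+\sqrt\varepsilon$.*

The term $\theta$ is needed over every alphabet.

**Theorem 3.** *Let $q\ge2$, $0<\varepsilon<1/4$ and $m\ge\log_q(1/\varepsilon)+3$. There is an $\varepsilon$-integral distribution $\mu$ on $[q]^m$ with $\Delta(\mu)\ge c\min\{1,\varepsilon m/\log(1/\varepsilon)\}$.*

Over composite alphabets, much more accuracy is required.

**Theorem 4.** *Let $m$ be sufficiently large in terms of $q$.*

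*(i) If $q$ is composite, there is an $O(m^{-2})$-integral distribution $\mu$ on $[q]^m$ with $\Delta(\mu)\ge1/(4q)$.*

*(ii) If $8$ divides $q$, there is a $2^{-cm}$-integral distribution $\mu$ on $[q]^m$ with $\Delta(\mu)\ge1/(256q)$.*

In all these examples $M(\mu)$ is a single circuit, which is representable over every field. Combined with an elementary rounding bound (Lemma 6(iii)), the three theorems give the following.

**Corollary 5.** *Fix $\delta>0$, sufficiently small in terms of $q$. As $m\to\infty$, with constants depending on $q$ and $\delta$,*
$$\varepsilon_q(m,\delta)=\begin{cases}\Theta(\log m/m)&\text{if }q\in\{2,3\},\\ O(m^{-2})&\text{if }q\text{ is composite},\\ 2^{-\Theta(m)}&\text{if }8\mid q.\end{cases}$$

We do not determine the order of the threshold when $q\ge4$ and $8\nmid q$. Section 9 has a partial result that includes the primes $q\ge5$, and Section 10 gives the application to testing.

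## 2. Further Related Literature

Entropic matroids are the matroids of almost affine codes [18] and of partition representations [13]. They are $\mathbb F_q$-representable for $q=2,3$, by Beimel and Chor [4]; see also [2]. Kalantari and Khazaei recently proved the same for $q=4$ and $q=5$ [10, 11]. As they report, the case $q=4$ was found independently by Beimel, Ben-Efraim, Farràs and Moya. All these results assume exact integrality.

The closest earlier work is by Abbe [1, Lemma 7] and by Abbe and Telatar [3, Theorem 6]. They show that a binary multiple access channel with nearly integral mutual informations is nearly linear. Their statements allow conditioning on a channel output, which ours do not. They fix the number of users and state no rate. The passage from circuits to all linear relations in Section 3 is a quantitative form of a step in [1]. Secret sharing with small leakage is studied by Kaced [8].

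For a single binary circuit, Theorem 2 is essentially the influence theorem of Kahn, Kalai and Linial [9] in Talagrand's form [19]. Theorem 3 uses the tribes function of Ben-Or and Linial [5]. The ternary proof borrows two ideas from property testing: a self-improving induction over hyperplanes [6], and the comparison of local approximations on overlapping subsets [7].

The obstruction in Section 8 is a robust version of a twofold MDS code that cannot be split into two MDS codes. Such codes were studied by Krotov and Potapov [12]. The switching in Section 9 is a standard operation on Latin hypercubes; see [16].

## 3. Circuits of Nearly Integral Distributions

In this section we reduce Theorem 2 to a statement about Latin hypercubes. We first record some direct consequences of near-integrality.

**Lemma 6.** *Let $X\sim\mu$ be $\varepsilon$-integral on $[q]^m$ with $\varepsilon<1/4$, and let $I$ be a basis of a set $S$ in $M(\mu)$. Let $\nu$ be the law of $X_I$ and let $\nu_0$ be uniform on $[q]^I$.*

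*(i) The total variation distance between $\nu$ and $\nu_0$ is at most $\sqrt{(\varepsilon\log q)/2}$. Every event $E$ satisfies $\nu(E)\le2\nu_0(E)+O(\varepsilon)$ and $\nu_0(E)\le2\nu(E)+O(\varepsilon)$.*

*(ii) The most likely value of $X_S$ given $X_I$ is wrong with probability $O(\varepsilon)$.*

*(iii) If $\varepsilon\le cq^{-2m}$, then $\Delta(\mu)\lesssim\sqrt\varepsilon$.*

*Proof.* We have $D(\nu\|\nu_0)\le\varepsilon\log q$. Part (i) follows from Pinsker's inequality and from
$$\big(\sqrt{\nu(E)}-\sqrt{\nu_0(E)}\big)^2\le\sum_x\big(\sqrt{\nu(x)}-\sqrt{\nu_0(x)}\big)^2\le D(\nu\|\nu_0).$$

For (ii), we have $H(X_S\mid X_I)\le2\varepsilon$. A distribution with entropy $H$ and largest atom $p$ satisfies $1-p\le\log(1/p)\le H\log q$. Apply this to each conditional distribution and average.

For (iii), take the predictor of $X$ from a basis of $M(\mu)$ given by (ii), and apply it to a uniform input. The law of the output $Y$ is within $O(\sqrt\varepsilon)$ of $\mu$, and all its probabilities are multiples of $q^{-m}$. If $c$ is small, then for all $S$ and $I$ as above, the atoms of $Y_I$ differ from $q^{-|I|}$ by less than $q^{-m}$. Likewise, $Y_I$ predicts $Y_S$ with error probability less than $q^{-m}$. All these errors therefore vanish, so $Y$ is integral. ∎

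The following proposition is proved in Sections 5 and 6.

**Proposition 7.** *Let $q\in\{2,3\}$ and $0<\alpha\le1/2$. Every $f:\mathbb F_q^n\to\mathbb F_q$ of defect at most $\alpha$ is within distance $O(\alpha n/\log(1/\alpha))$ of an affine Latin hypercube.*

Letting $\alpha\to0$ recovers the fact that Latin hypercubes of order $2$ or $3$ are affine.

**Lemma 8.** *Let $q\in\{2,3\}$, let $\varepsilon>0$ be sufficiently small, and let $X\sim\mu$ be $\varepsilon$-integral on $\mathbb F_q^m$. For every circuit $Z$ of $M(\mu)$ there are a vector $a_Z$ with support $Z$ and a scalar $b_Z$ such that*
$$\mathbb P[a_Z\cdot X\ne b_Z]\lesssim\varepsilon|Z|/\log(1/\varepsilon).$$

*Proof.* Write $Z=\{0,1,\dots,n\}$ and $I=[n]$. Let $f(X_I)$ be the most likely value of $X_0$ given $X_I$. For $i\in I$, let $f_i$ be the corresponding predictor of $X_i$ from $X_{Z\setminus i}$. By Lemma 6, the set
$$\{x\in\mathbb F_q^n: f_i(f(x),x_{I\setminus i})\ne x_i\}$$
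has probability $O(\varepsilon)$ under the law of $X_I$, and hence under the uniform law. Every bad line in direction $i$ meets this set. So $f$ has defect $O(\varepsilon)$.

Suppose first that $q^n>\varepsilon^{-1/4}$. Proposition 7 and Lemma 6 give an affine Latin $g$ with
$$\mathbb P[X_0\ne g(X_I)]\lesssim\varepsilon n/\log(1/\varepsilon)+\varepsilon.$$
This suffices, because $n\gtrsim\log(1/\varepsilon)$.

Suppose now that $q^n\le\varepsilon^{-1/4}$. The defect is then too small to allow a single bad line, so $f$ is Latin and hence affine. By Lemma 6(i), every value $x$ of $X_I$ has probability at least $\varepsilon^{1/4}/2$. By Lemma 6(ii), the conditional error $p_x=\mathbb P[X_0\ne f(x)\mid X_I=x]$ is therefore at most $\sqrt\varepsilon$. Consequently $H(X_0\mid X_I=x)\gtrsim p_x\log(1/\varepsilon)$. Averaging over $x$ and using $H(X_0\mid X_I)\le2\varepsilon$ gives $\mathbb P[X_0\ne f(X_I)]\lesssim\varepsilon/\log(1/\varepsilon)$. ∎

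*Proof of Theorem 2.* Taking $C$ large makes both $\theta$ and $\varepsilon$ small. For $a\in\mathbb F_q^m$, put
$$e(a)=1-\max_b\mathbb P[a\cdot X=b].$$
This function is subadditive and invariant under nonzero scaling. Lemma 8 gives $e(a_Z)\le\gamma|Z|$ for some $\gamma$ with $\eta:=2\gamma m=O(\theta)$. We may assume that $\eta\le1/20$.

By Lemma 6(i), a nonzero vector $a$ with independent support has $e(a)>1/5$. Let $V=\{a:e(a)\le1/10\}$. We claim that $e(a)\le\eta$ for all $a\in V$.

If $a\in V$ is nonzero, its support contains a circuit $Z$. Since $q\le3$, subtracting a suitable multiple of $a_Z$ cancels at least half of the coordinates in $Z$, and it adds nothing to the support. Repeat this step. The circuits used have total size at most $2m$, so the value of $e$ never exceeds $1/10+\eta\le1/5$. The process can therefore continue until it reaches zero. Thus $a$ is a combination of vectors $a_Z$ with $\sum|Z|\le2m$, which proves the claim.

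It follows that $V$ is a subspace, and that the most likely value $b(a)$ of $a\cdot X$ is a linear function on $V$. Every $a_Z$ lies in $V$, and every nonzero member of $V$ has dependent support. So the minimal supports in $V\setminus\{0\}$ are the circuits of $M(\mu)$, and the uniform distribution on
$$A=\{x:a\cdot x=b(a)\text{ for all }a\in V\}$$
represents $M(\mu)$. A point outside $A$ violates at least half of these equations. Averaging over $a\in V$ gives $1-\mu(A)\le2\eta$.

Finally, let $\tilde X$ be the point of $A$ that agrees with $X$ on a fixed basis. Then $\tilde X=X$ whenever $X\in A$. By Lemma 6(i), the law of $\tilde X$ is within $\sqrt\varepsilon$ of uniform on $A$. ∎

## 4. Latin Hypercubes and Fourier Weight

All our lower bounds use the following translation from functions to distributions. For $f:[q]^n\to[q]$, let $\mu_f$ be the law of $(f(x),x)$ for uniform $x$.

**Lemma 9.** *If $f$ has defect at most $\alpha<1/4$, then $\mu_f$ is $\alpha$-integral, $M(\mu_f)$ is a circuit on $n+1$ elements, and $\Delta(\mu_f)\ge\min\{1/4,d(f)\}$.*

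*Proof.* The total entropy is $n$. The coordinate $x_i$ is determined by the other $n$ coordinates unless $x$ lies on a bad line in direction $i$. So any $n$ coordinates have entropy at least $n-\alpha$. Deleting a coordinate costs at most $1$, so every proper subset $S$ has entropy in $[|S|-\alpha,|S|]$.

Suppose that an integral distribution, uniform on a set $A$, is at distance less than $1/4$ from $\mu_f$. If some projection of $A$ to $n$ coordinates had at most $q^{n-1}$ points, then $\mu_f(A)\le1/q+\alpha<3/4$. So each such projection has $q^n$ points. Also $A\ne[q]^{n+1}$, since otherwise the distance would be $1-1/q$. Hence $A$ is the graph of a Latin hypercube $g$, and the total variation distance equals the distance from $f$ to $g$. ∎

We now identify the alphabet with an abelian group $G$. Norms of functions $h:G^n\to\mathbb C$ refer to the uniform probability measure, and $\|h\|=\|h\|_2$. Frequencies $\xi\in\hat G^n$ are written additively. The degree $|\xi|$ is the number of nonzero coordinates, and $h^{\le k}$ is the part of $h$ of degree at most $k$. The operator $E_i$ averages over coordinate $i$. For $G=\mathbb Z_q$ we write $\omega=e^{2\pi\mathrm i/q}$ and $\chi_\xi(x)=\omega^{\xi\cdot x}$.

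Define
$$\beta(h)=\sum_{\xi:\ \xi_i=0\text{ for some }i}|\hat h(\xi)|^2,$$
so that $\|E_ih\|^2\le\beta(h)$ for each $i$. If $g$ is Latin and $\chi$ is a nontrivial character of $G$, then $\chi(g)$ has mean zero on every line. Therefore $\beta(\chi(g))=0$, and every $h$ satisfies
$$\beta(h)\le\|h-\chi(g)\|^2.\tag{1}$$

*Proof of Theorem 3.* Put $n=m-1$, $w=\lceil\log_q(1/\varepsilon)\rceil+1$, $s=q^{-w}$ and $t=\min\{\lfloor n/w\rfloor,q^w\}\ge1$. Choose $t$ disjoint blocks of $w$ coordinates. For $x\in\mathbb Z_q^n$, let $T(x)=1$ if $x$ vanishes on some block, and $T(x)=0$ otherwise. Let $f(x)=\sum_ix_i+T(x)$.

A line in direction $i$ can be bad only if $i$ belongs to a block whose other coordinates vanish. So the defect of $f$ is at most $q^{1-w}\le\varepsilon$.

We have $\omega^f=\chi_{(1,\dots,1)}\cdot(1+(\omega-1)T)$. If $\zeta\ne0$ is supported in a single block, then $|\hat T(\zeta)|=s(1-s)^{t-1}\ge s/e$. At least $tq^{w-1}$ such frequencies have a coordinate equal to $-1$. By (1),
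$$4d(f)\ge\beta(\omega^f)\gtrsim ts\gtrsim\min\{1,\varepsilon m/\log(1/\varepsilon)\}.$$
Lemma 9 completes the proof. ∎

We next prepare for Proposition 7. The following notation is in force until the end of Section 6. Let $q\le3$, let $f$ have defect at most $\alpha$, and put $\vartheta=\alpha n/\log(1/\alpha)$. We may assume that $n\ge1$ and that $\vartheta$, and hence $\alpha$, is below a small constant. Put $k=\lfloor\frac1{10}\log_6(1/\alpha)\rfloor$. Then
$$6^k\le\alpha^{-0.1},\qquad \alpha n/k\lesssim\vartheta,\qquad n\alpha^{1.1}\lesssim\vartheta .$$
Let $F=\omega^f$, and let $\xi$ be a random frequency with law $|\hat F|^2$. Since $E_iF$ vanishes on good lines, $\mathbb P[\xi_i=0]=\|E_iF\|^2\le\alpha$.

We use hypercontractivity in the following form [14, Theorem 10.21]: for $q\le3$, a function $p$ on $\mathbb F_q^n$ of degree at most $j$ satisfies
$$\|p\|_4^2\le6^j\|p\|^2.\tag{2}$$
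The complex case follows from the real case by taking real and imaginary parts. If $|h|\le1$ and $h$ is supported on a set of measure at most $s$, then Hölder's inequality gives $\|h^{\le j}\|^2\le\|h\|_{4/3}\|h^{\le j}\|_4$. Hence
$$\|h^{\le j}\|^2\le6^js^{3/2}.\tag{3}$$

**Lemma 10.** *Suppose that some $a\in\mathbb F_q^n$ satisfies $\mathbb P[\xi_B\ne a_B]\lesssim\alpha|B|+\vartheta$ for all $B\subseteq[n]$. Then $\beta(F)\lesssim\vartheta$.*

*Proof.* Let $B$ contain each coordinate independently with probability $1/k$. It meets any fixed set of more than $k$ coordinates with probability at least $1/2$. Hence $\mathbb P[|\xi-a|>k]\lesssim\alpha n/k+\vartheta\lesssim\vartheta$. On the other hand, (3) gives
$$\mathbb P[\,|\xi-a|\le k,\ \xi_i=0\,]=\|(\overline{\chi_a}\,E_iF)^{\le k}\|^2\le6^k\alpha^{3/2}\le\alpha^{1.4}.$$
Summing over $i$ finishes the proof. ∎

Lastly, let $d$ be the distance from $f$ to the nearest affine function with slope vector $a$. Then
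$$d\le1-|\hat F(a)|^2\le4d.\tag{4}$$
Indeed, the middle term is the variance of $h=F\overline{\chi_a}$. It is at most $4d$, because $h$ is constant outside a set of measure $d$. It also equals $\frac12\mathbb E|h(x)-h(x')|^2$ for independent $x,x'$, and this is at least $\mathbb P[h(x)\ne h(x')]\ge d$.

## 5. The Case $q=2$

Over $\mathbb F_2$ there is only one frequency without a zero coordinate, so the tools above suffice.

*Proof of Proposition 7 for $q=2$.* Let $a=(1,\dots,1)$. A union bound gives $\mathbb P[\xi_B\ne a_B]\le\alpha|B|$. By Lemma 10, $1-|\hat F(a)|^2=\beta(F)\lesssim\vartheta$. Now apply (4). ∎

## 6. The Case $q=3$

Over $\mathbb F_3$ there are $2^n$ frequencies without a zero coordinate, and the slopes of $f$ may vary from place to place. The first lemma shows that the Fourier weight cannot be spread among these frequencies. Its constant does not depend on the dimension.

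**Lemma 11.** *For every $n\ge0$ and every $h:\mathbb F_3^n\to\{1,\omega,\omega^2\}$, some $a\in\{\pm1\}^n$ satisfies $1-|\hat h(a)|^2\le512\,\beta(h)$.*

*Proof.* We may assume that $\beta=\beta(h)\le1/512$. Fix $a\in\{\pm1\}^n$ and put $z=\hat h(a)$. The square of $h\overline{\chi_a}$ equals its complex conjugate. Taking means gives
$$\bar z-z^2=\sum_{\zeta\ne0}\hat h(a+\zeta)\,\hat h(a-\zeta).$$
For each $\zeta\ne0$, at least one of $a\pm\zeta$ has a zero coordinate. By Cauchy–Schwarz,
$$|z|(1-|z|)\le2\sqrt{\beta(1-|z|^2)}.$$
It follows that
$$|\hat h(a)|\ge1/4\quad\Longrightarrow\quad|\hat h(a)|\ge1-128\beta\ge3/4.\tag{5}$$

It remains to find $a\in\{\pm1\}^n$ with $|\hat h(a)|\ge1/4$. We use induction on $n$, the case $n=0$ being trivial. Let $h_t$ be the restriction of $h$ to $x_n=t$. The average of $\beta(h_t)$ over $t$ is at most $\beta$, so $\beta(h_t)\le\beta$ for some $t$. By induction and (5), some $a'\in\{\pm1\}^{n-1}$ has $|\hat h_t(a')|\ge3/4$. Since $\hat h_t(a')=\sum_s\hat h(a',s)\omega^{st}$, we have $|\hat h(a',s)|\ge1/4$ for some $s$. Here $s\ne0$, because $\beta<1/16$. ∎

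Fix $B\subseteq[n]$. The average of $\beta$ over the restrictions of $F$ to $B$-subcubes is at most $\alpha|B|$. Let $d_K$ be the distance from $f|_K$ to the nearest affine Latin function on the subcube $K$. Lemma 11 and (4) give
$$\mathbb E_K\,d_K\lesssim\alpha|B|,\tag{6}$$
where $K$ is a uniformly random $B$-subcube.

To gain the logarithmic factor, we first choose a candidate slope vector. Every permutation of $\mathbb F_3$ is affine. Let $\sigma_i(x)\in\{\pm1\}$ be the slope of $f$ on the line through $x$ in direction $i$ if that line is good, and put $\sigma_i(x)=0$ otherwise. Choose $a_i\in\{\pm1\}$ so that
$$R_i=\{x:\sigma_i(x)=-a_i\}$$
has measure at most $1/2$.

**Lemma 12.** *If at least three quarters of a set $S\subseteq\mathbb F_3^n$ lies in $R_i$, then $\|1_S^{\le k}\|^2\le\mathbb P[S]/2$.*

*Proof.* Let $h=1_{R_i}$. Two permutations of $\mathbb F_3$ with opposite slopes agree somewhere, so parallel lines in a Latin square of order $3$ have equal slopes. Thus, for $j\ne i$, the function $h-E_jh$ vanishes on every $\{i,j\}$-subcube without a bad line. Its support therefore has measure at most $6\alpha$. Also $h-E_ih=0$.

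By (3), the Fourier weight $W$ of $h$ on degrees $1,\dots,2k$ satisfies
$$W\le\sum_j\|(h-E_jh)^{\le2k}\|^2\lesssim n\alpha^{1.3}.$$
The weight on higher degrees is at most $\frac1{2k}\sum_j\|h-E_jh\|^2\lesssim\vartheta$. Hence $h$ has variance $O(\vartheta)$, and so $\mathbb P[R_i]\lesssim\vartheta$.

Put $p=1_S^{\le k}$. Since $|p|^2$ has degree at most $2k$, Cauchy–Schwarz and (2) give
$$\|hp\|^2=\mathbb E[h|p|^2]\le\big(\mathbb P[R_i]+6^k\sqrt W\big)\|p\|^2\lesssim\sqrt\vartheta\,\|p\|^2.$$
As $\vartheta$ is small, $\|hp\|\le\|p\|/5$. Therefore
$$\|p\|^2=\langle1_{S\cap R_i},hp\rangle+\langle1_{S\setminus R_i},p\rangle\le\left(\tfrac15+\tfrac12\right)\sqrt{\mathbb P[S]}\,\|p\|,$$
which gives the result. ∎

A union bound over the sets $R_i$ would lose too much. The next lemma controls the slopes in all directions of $B$ at once.

**Lemma 13.** *For every $B\subseteq[n]$, we have $\mathbb P[\xi_B\ne a_B]\lesssim\alpha|B|+\vartheta$.*

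*Proof.* Suppose that, on the $B$-subcube through $x$, the function $f$ is within $1/12$ of an affine Latin function. This function is unique, because distinct affine functions are at distance at least $2/3$. Let $\lambda(x)\in\{\pm1\}^B$ be its slope vector. If there is no such function, put $\lambda(x)=\perp$. By (6), $\mathbb P[\lambda=\perp]\lesssim\alpha|B|$.

Let $B'$ contain each coordinate independently with probability $1/k$. Let $x$ be uniform, and obtain $x'$ by resampling the coordinates in $B'$. We bound $\mathbb P[\lambda(x)\ne\lambda(x')]$ from both sides.

For the upper bound, condition on $B'$ and on the $(B\cup B')$-subcube $K$ that contains both points. Each point is uniform in $K$. By Markov's inequality, except with probability $24d_K$, both labels are given by the affine Latin function nearest to $f|_K$. By (6),
$$\mathbb P[\lambda(x)\ne\lambda(x')]\lesssim\alpha(|B|+n/k)\lesssim\alpha|B|+\vartheta.$$

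For the lower bound, let $b\in\{\pm1\}^B$ differ from $a_B$, say in coordinate $i$, and let $S=\{\lambda=b\}$. In a subcube with label $b$, the function $f$ agrees with its affine approximation on at least three quarters of the lines in direction $i$. These lines lie in $R_i$. By Lemma 12, at least half of the Fourier weight of $1_S$ is on degrees above $k$. Hence
$$\mathbb P[x\in S,\ x'\notin S]=\sum_\zeta\Big(1-(1-1/k)^{|\zeta|}\Big)|\widehat{1_S}(\zeta)|^2\ge\mathbb P[S]/4.$$
Summing over $b$ and including the label $\perp$, we obtain $\mathbb P[\lambda\ne a_B]\lesssim\alpha|B|+\vartheta$.

By Parseval's identity, $\mathbb P[\xi_B\ne a_B]$ is the average of $1-|\widehat{F|_K}(a_B)|^2$ over $B$-subcubes $K$. By (4), this average is at most $\mathbb P[\lambda\ne a_B]+4\,\mathbb E_Kd_K$. Now use (6). ∎

Lemmas 13 and 10 give $\beta(F)\lesssim\vartheta$. Lemma 11 and (4) then prove Proposition 7 for $q=3$. This completes the proof of Theorem 2.

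## 7. The Case of Composite $q$

We build functions that read two indices $u,v$ from their input and have bad lines only when $u=v$. This event is rare. However, we arrange that a repair made when $u=v$ forces a proportionate amount of change for the other values of $u$ and $v$.

Let $G=G_1\times G_2\times G_3$ be an abelian group of order $q$, with $G_1$ and $G_2$ nontrivial. Superscripts denote components.

**Lemma 14.** *Let $N\ge2$ and $0<\gamma\le1$. For $u,v\in[N]$, let $h_{uv}:G^k\to G$ be a function whose first component does not depend on $v$ and whose second component does not depend on $u$. Suppose that:*

*(a) in each direction, the fraction of bad lines of $h_{uv}$, averaged over $u$ and $v$, is at most $\alpha$;*

*(b) for every $u$ and every Latin $g:G^k\to G$, the pairs $(g^{(1)},g^{(2)})$ and $(h_{uu}^{(1)},h_{uu}^{(2)})$ are at distance at least $\gamma$.*

*Then for every $n\ge k+C\log(N/\gamma)$ there is $f:G^n\to G$ with defect at most $2\alpha$ and $d(f)\ge\gamma/4$.*

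*Proof.* Put $\eta=\gamma/(10N)$. Let $K\in\{G_1,G_2\}$ and $t\ge q\log(q/\eta^2)$. We claim that there is a map $\phi:K^t\to[N]$ with the following property. For each $j\in[N]$ and each nontrivial character $\chi$ of $K$, the function $1[\phi=j]-1/N$ has Fourier weight at most $\eta^2$ on the frequencies that have no coordinate equal to $\chi$.

Choose $\phi$ uniformly at random. Each Fourier coefficient has second moment at most $|K|^{-t}/N$. The expected sum of the weights in question, over all $j$ and $\chi$, is thus at most $|K|(1-1/|K|)^t\le\eta^2$. This proves the claim. The zero frequency shows in particular that $|\mathbb P[\phi=j]-1/N|\le\eta$.

Write $n=t+t'+k$ with $t,t'\ge q\log(q/\eta^2)$, and take such maps $\phi$ on $G_2^t$ and $\phi'$ on $G_1^{t'}$. For $(x,x',y)\in G^t\times G^{t'}\times G^k$, define
$$f(x,x',y)=\sum_ix_i+\sum_ix'_i+h_{uv}(y),\qquad u=\phi(x^{(2)}),\quad v=\phi'(x'^{(1)}).$$

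On a line in direction $x_i$, the component $f^{(2)}$ is $x_i^{(2)}$ plus a constant. So the value of $f$ determines $x_i^{(2)}$, then $u$, and then $x_i$. These lines are all good, and by symmetry so are the lines in the directions $x'_i$. By (a), the defect of $f$ is at most $(1+N\eta)^2\alpha\le2\alpha$.

Let $g$ be a Latin hypercube at distance $\delta$ from $f$. Fix $x'$ and $y$, and consider functions of $x$ alone. Let $\chi$ be a nontrivial character of $G_2$, regarded as a character of $G$. Then $\chi(g)$ has no frequency with a zero coordinate, while $\chi(f)$ is a constant multiple of $\prod_i\chi(x_i)$. So $\chi(g-f)$ has no frequency with a coordinate equal to $-\chi$. By the choice of $\phi$ and Cauchy–Schwarz,
$$\big|\mathbb E_x\big[\chi(g-f)\,(1[u=v]-1/N)\big]\big|\le\eta.$$
The same bound holds for the trivial character. The average of $\chi(g-f)$ over all characters of $G_2$ is $1[g^{(2)}=f^{(2)}]$. Taking the complement and averaging over $x'$ and $y$, we obtain
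$$\mathbb P[g^{(2)}\ne f^{(2)},\ u=v]\le\delta/N+2\eta.$$
By symmetry, this also holds for the first component.

For fixed $x$ and $x'$, the function $y\mapsto g(x,x',y)-\sum x_i-\sum x'_i$ is Latin. By (b), the two probabilities just bounded add up to at least $\gamma\,\mathbb P[u=v]\ge\gamma(1/N-\eta)$. Hence $2\delta\ge\gamma-5N\eta=\gamma/2$. ∎

*Proof of Theorem 4(i).* Take $G_3$ trivial and $N=k=\lfloor m/2\rfloor$. Choose nonzero $e_1\in G_1$ and $e_2\in G_2$. Choose maps $A:G_2\to G_1$ and $B:G_1\to G_2$ that vanish at zero and satisfy $A(e_2)=-e_1$ and $B(e_1)=-e_2$. Put
$$h_{uv}(y)=\sum_{j=1}^ky_j+\big(A(y_u^{(2)}),\,B(y_v^{(1)})\big).$$

Unless $u=v=j$, the two components of $y_j$ can be recovered one after the other, so all lines in direction $j$ are good. If $u=v=j$, then $y_j=0$ and $y_j=(e_1,e_2)$ give the same value, so all these lines are bad. Lemma 14 therefore applies with $\alpha=N^{-2}$, $\gamma=1/q$ and $n=m-1$. Now use Lemma 9. ∎

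## 8. The Case $8\mid q$

The last example spends one coordinate on each index. We now handle $2^\ell$ indices with $\ell+3$ coordinates. The first two components of $h_{uv}$ will take every value twice on every line. A third component separating all these pairs will exist when $u\ne v$, and will be far from existing when $u=v$.

Write $q=8s$, and let $G_1=\mathbb F_2\times\mathbb Z_s$ and $G_2=G_3=\mathbb F_2$. Put $K=G_1\times G_2=\mathbb F_2^2\times\mathbb Z_s$, where the first bit belongs to $G_1$ and the second to $G_2$. Let $\operatorname{par}:K\to\mathbb F_2$ be the sum of the two bits.

On $\mathbb F_2^3$, consider the linear forms and vectors
$$A_0=y_1+y_2,\quad A_1=y_1+y_3,\quad B_0=y_1,\quad B_1=y_2+y_3,$$
$$\kappa_{00}=100,\quad\kappa_{01}=010,\quad\kappa_{10}=110,\quad\kappa_{11}=001.$$
For all $a,b\in\mathbb F_2$ they satisfy
$$A_a\ne B_b,\qquad A_a(\kappa_{ab})=B_b(\kappa_{ab})=1,\qquad\kappa_{00}+\kappa_{01}+\kappa_{10}=0.\tag{7}$$
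The form $A_a+B_b$ is nonzero and vanishes on $\kappa_{ab}$. So there is a linear surjection $P_{ab}:\mathbb F_2^3\to\mathbb F_2^2$ with kernel $\{0,\kappa_{ab}\}$ and $\operatorname{par}\circ P_{ab}=A_a+B_b$. We extend it by the identity on $\mathbb Z_s$ to a map from $G=\mathbb F_2^3\times\mathbb Z_s$ onto $K$. The forms $A_a$ and $B_b$ ignore the factor $\mathbb Z_s$.

Let $\ell\ge2$ and $u,v\in\mathbb F_2^\ell$. Take the graph consisting of a path $0,1,\dots,\ell$ and a vertex $*$ adjacent to every vertex of the path. Give its edges the following weights in $\mathbb F_2^2\subseteq K$:
$$w_{*i}=(1,1)\quad(0\le i\le\ell),\qquad w_{i-1,i}=(u_i,\,v_i+1)\quad(1\le i\le\ell).$$
We use one coordinate $(z_i,r_i)\in K\times\mathbb F_2=G$ for each vertex $i$, and one further coordinate $y\in G$. Define $\pi=\pi_{uv}:G^{\ell+3}\to K$ by
$$\pi=\sum_iz_i+\sum_{\text{edges }ij}r_ir_j\,w_{ij}+P_{r_0r_\ell}(y).$$
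Its $G_1$-component does not depend on $v$, and its $G_2$-component does not depend on $u$.

On every line, $\pi$ takes each value exactly twice. Exchanging the two points with the same value defines an involution of $G^{\ell+3}$ for each direction:

- For a vertex $i$, the involution $\tau_i$ flips $r_i$ and adds to $z_i$ the element of $\mathbb F_2^2$ that keeps $\pi$ unchanged.
- The involution $\tau_y$ adds $\kappa_{r_0r_\ell}$ to $y$.

For $\rho:G^{\ell+3}\to\mathbb F_2$, the pair $(\pi,\rho)$ is Latin exactly when each of these involutions flips $\rho$.

**Lemma 15.** *If $u\ne v$, then $(\pi,\rho)$ is Latin for some $\rho$.*

*Proof.* Choose $j\ge1$ with $u_j\ne v_j$, and put $J=\{j,\dots,\ell\}$. Every edge with exactly one end in $J$ has a weight of even parity. Therefore $\operatorname{par}(\pi)=\Lambda+\Lambda'$, where
$$\Lambda=\operatorname{par}\Big(\sum_{i\in J}z_i+\sum_{j<i\le\ell}r_{i-1}r_i\,w_{i-1,i}\Big)+B_{r_\ell}(y)$$
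involves only $y$ and the vertices in $J$, and $\Lambda'$ involves only $y$ and the vertices outside $J$.

For a vertex $i$, the map $\tau_i$ preserves $\pi$ and one of $\Lambda,\Lambda'$, so it preserves both. It flips $\sum_ir_i$. The map $\tau_y$ preserves $\sum_ir_i$ and, by (7), flips $\Lambda$. We may thus take $\rho=\Lambda+\sum_ir_i$. ∎

**Lemma 16.** *If $u=v$ and $(\pi',\rho'):G^{\ell+3}\to K\times\mathbb F_2$ is Latin, then $\mathbb P[\pi'\ne\pi]\ge1/(64q)$.*

*Proof.* For each direction $i$, including $y$, define a unitary operator by $U_i\Psi=-\Psi\circ\tau_i$. On a line in direction $i$, the function $(\Psi-U_i\Psi)/2$ is the conditional expectation of $\Psi$ given $\pi$, and $\pi$ is uniform on $K$. Parseval's identity on $K$ gives
$$\|\Psi-U_i\Psi\|^2=4\sum_{\psi\in\hat K}\|E_i(\Psi\,\psi(\pi))\|^2\le4\sum_{\psi\in\hat K}\beta(\Psi\,\psi(\pi)).\tag{8}$$

Let $c=(c_i)$ assign an element of $\mathbb F_2^2$ to each vertex. Say that $\Psi$ has *type* $c$ if, for every vertex $i$ and every $t\in\mathbb F_2^2$, adding $t$ to $z_i$ multiplies $\Psi$ by $(-1)^{c_i\cdot t}$. We claim that every $\Psi$ of type $c$ satisfies
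$$\max_i\|\Psi-U_i\Psi\|\ge\|\Psi\|/4.\tag{9}$$
For unitary operators $V_1,\dots,V_h$, we have $\|\Psi-V_1\cdots V_h\Psi\|\le\sum_j\|\Psi-V_j\Psi\|$. So it suffices to send $\Psi$ to $-\Psi$ by a product of at most eight unitary operators, each of which moves $\Psi$ by no more than some $U_i$ does. There are two cases.

Suppose first that $(c_i+c_j)\cdot w_{ij}=1$ for some edge $ij$. The map $(\tau_i\tau_j)^2$ flips $r_i$ once for each value of $r_j$, and vice versa. Since $\{i,j\}\ne\{0,\ell\}$, the only term of $\pi$ that involves both bits is $r_ir_jw_{ij}$. The net effect of the map is therefore to add $w_{ij}$ to both $z_i$ and $z_j$. Hence $(U_iU_j)^2\Psi=-\Psi$.

Suppose now that there is no such edge. The edges at $*$ show that $c_{i-1}+c_i$ is orthogonal to $(1,1)$ for $1\le i\le\ell$. It is also orthogonal to $w_{i-1,i}$, which is $(0,1)$ or $(1,0)$ because $u=v$. Thus $c_{i-1}=c_i$, and so $c_0=c_\ell$.

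Let $U'$ act as $U_y$ where $(r_0,r_\ell)\ne(1,1)$, and as the identity elsewhere. It is unitary, and $\|\Psi-U'\Psi\|\le\|\Psi-U_y\Psi\|$. Consider $(U'U_0U'U_\ell)^2$. The underlying sequence of moves takes $(r_0,r_\ell)$ once around its four values, and applies $\tau_y$ at the three values other than $(1,1)$. It restores all the bits $r_i$ and, by (7), it restores $y$. Since it preserves $\pi$, it changes $z_0$ and $z_\ell$ by the same element of $\mathbb F_2^2$. This does not change the value of $\Psi$, because $c_0=c_\ell$. There are seven moves, each contributing a minus sign. So the product sends $\Psi$ to $-\Psi$, and (9) is proved.

Now put $\Phi=(-1)^{\rho'}$, and write $\Phi=\sum_c\Phi_c$ as an orthogonal sum with $\Phi_c$ of type $c$. For fixed $\psi$, the function $\psi(\pi)$ has a single type. The functions $\Phi_c\,\psi(\pi)$ therefore have distinct types, and hence disjoint Fourier supports. By (8) and (9),
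$$\sum_\psi\beta(\Phi\,\psi(\pi))=\sum_c\sum_\psi\beta(\Phi_c\,\psi(\pi))\ge\frac1{64}\sum_c\|\Phi_c\|^2=\frac1{64}.$$
Each $\Phi\,\psi(\pi')$ is a nontrivial character applied to the Latin hypercube $(\pi',\rho')$. By (1), the left-hand side is at most
$$\sum_\psi\|\psi(\pi)-\psi(\pi')\|^2=2|K|\,\mathbb P[\pi\ne\pi']=q\,\mathbb P[\pi\ne\pi'].$$
This proves the lemma. ∎

*Proof of Theorem 4(ii).* Let $h_{uv}=(\pi_{uv},\rho)$, where $\rho$ is given by Lemma 15 if $u\ne v$, and $\rho=0$ if $u=v$. By Lemmas 15 and 16, Lemma 14 applies with
$$N=2^\ell,\qquad k=\ell+3,\qquad\alpha=2^{-\ell},\qquad\gamma=1/(64q).$$
For a small constant $c'>0$ we may take $n=m-1$ and $\ell=\lfloor c'm\rfloor$. Lemma 9 gives the required distribution. ∎

*Proof of Corollary 5.* If $\varepsilon=a\log m/m$ with $a>0$ fixed, then $\varepsilon m/\log(1/\varepsilon)\to a$. The first case follows from Theorem 2 with $a$ small in terms of $\delta$, and from Theorem 3 with $a=1$. The other two upper bounds follow from Theorem 4. Finally, Lemma 6(iii) gives $\varepsilon_q(m,\delta)\ge cq^{-2m}$ for large $m$. ∎

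## 9. Comments for General Primes $q$

The constructions of Sections 7 and 8 need a factorization of the alphabet. For primes $q\ge5$ and small fixed $\delta$, we know only that the threshold lies between $cq^{-2m}$ and $O(\log m/m)$. We can show, however, that the bound on $\mu(A)$ in Theorem 2 extends to no larger alphabet, even if $A$ may be any almost affine code representing $M(\mu)$.

**Lemma 17.** *For all $q\ge4$ and $n\ge3$, some $f:[q]^n\to[q]$ has defect at most $q^{1-n}$ and $d(f)\ge2^{n-1}q^{-n}$.*

*Proof.* Use the symbols $0,\dots,q-1$. By Ryser's theorem [17], a $3\times3$ array with no repeated symbol in a row or column extends to a Latin square of order $q$ if each symbol occurs at least $6-q$ times. So there is a Latin square whose rows and columns $0,1,2$ form the array
$$\begin{pmatrix}0&1&2\\1&0&3\\2&e&0\end{pmatrix},$$
with $e=3$ if $q=4$ and $e=4$ otherwise. Iterating its operation gives a Latin hypercube that maps $\{0,1\}^n$ to $\{0,1\}$ and $\{0,2\}^n$ to $\{0,2\}$. Obtain $f$ by exchanging the two values on each of these sets, except at the origin.

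A line that avoids the origin meets at most one of the two sets, and then in two points, so it stays good. This bounds the defect. On a line through the origin, $f$ has the same value at two nonzero points. Any Latin $g$ therefore differs from $f$ at a nonzero point, and hence somewhere on a hyperplane $x_i=t$ with $t\ne0$.

Both functions are Latin on this hyperplane, so the set where they differ meets none of its lines in exactly one point. By induction on the dimension, this set has at least $2^{n-1}$ points. ∎

For $\mu_f$ and $\varepsilon=q^{1-n}$ we have $\theta=O(\varepsilon)$. Yet every almost affine code representing $M(\mu_f)$ misses mass at least $2^{n-1}\varepsilon/q$. This mass tends to zero, so the example leaves open whether the threshold is $\Theta(\log m/m)$ for every prime. We also do not know whether it is bounded below by a power of $1/m$ for $q=4$.

## 10. Application: Testing MDS Codes

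The graph of $f:[q]^n\to[q]$ is an MDS code of distance $2$ exactly when $f$ is Latin. A natural way to test this property is to inspect random lines, or random subcubes, and to reject on seeing a bad line.

**Corollary 18.** *If $q\in\{2,3\}$, then for every $f$ a uniformly random line is bad with probability at least $d(f)/(512n)$. If $8\mid q$ and $n$ is large, there is an $f$ with $d(f)\ge1/(256q)$ for which a uniformly random subcube of dimension $\lfloor cn\rfloor$ contains a bad line with probability at most $2^{-cn}$.*

*Proof.* Let $\alpha_i$ be the fraction of bad lines in direction $i$. Then $\beta(\omega^f)\le\sum_i\alpha_i$. The first statement follows from (4), together with Lemma 11 when $q=3$.

For the second, take the function constructed in Section 8, whose defect is at most $2^{-c'n}$ for some constant $c'>0$. A random subcube of dimension $j$ contains at most $jq^{j-1}2^{-c'n}$ bad lines in expectation. It remains to choose $c$ small enough. ∎

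Thus, over two or three symbols, $O(n/\delta)$ random lines detect with constant probability that a function is $\delta$-far from defining an MDS code. Over eight symbols, the same test can require exponentially many lines.
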